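# Sharp Record Bounds in the Markovian Learning Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner who always holds the simplest hypothesis that fits its observations must change its mind from time to time, and the number of such changes measures the cost of induction. For independent examples, as in Valiant's model [Va], this cost is small [BEHW]. Aldous and Vazirani [AV] asked what happens when the examples are met along a random walk on an arbitrary weighted graph. Their main theorem concerns hypotheses whose sets of correctly classified examples form an increasing sequence. It bounds the expected number of mistakes in $t$ steps by $e^2\sqrt t\,(1+H)$, where $e^{-H}$ is the stationary probability of the starting vertex. Later work on learning from walks, such as [BFH] and [Ga], treats particular walks or relies on mixing. We know of no published improvement of the theorem itself.

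In this paper, we replace that bound by
$$\sqrt{tH}+3\sqrt t,$$
and show that the leading constant 1 is best possible. The number of steps needed to bring the average error rate down to $\varepsilon$ thus falls from order $H^2/\varepsilon^2$ to order $H/\varepsilon^2$. For simple random walk on a connected simple graph with $n$ labeled vertices, the first increasing subsequence of labels has expected length at most $\sqrt{2t\log n}+O(\sqrt t)$, against $O(\sqrt t\log n)$ in [AV]. We also prove a Gaussian tail bound whose exponent is asymptotically exact. Finally, we drop the assumption that the sets increase. Every list of hypotheses has a *crossing number* $M$, which is 1 for an increasing list. We show that for $H\ge1$ the worst-case expected number of mistakes is $\Theta(\min\{t,\sqrt{MtH}\})$.

Bounds of order $\sqrt{tH}$ were known when the label of a vertex is its distance from the start. That case is governed by the estimate of Varopoulos and Carne (see [Ca]), and Virág [Vi] gave asymptotically sharp expectation and large deviation bounds for the corresponding hitting times. Those results use the fact that distance changes by at most one in a step, whereas our labels are arbitrary.

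Our proofs borrow several ideas. Gluing two paths that end in the same kind of record, and discounting time geometrically, both come from [AV], where a comment also anticipates a square-root loss for lists that are nearly increasing. Weighting the Cauchy–Schwarz inequality by the distribution of the walk is familiar from inequalities between speed and entropy [GMM], and Chiclana [Ch] uses a Green function weight to bound the variance of hitting times. The reversal identity in Section 4 is a form of the duality lemma for ladder epochs [Fe], and the use of Hölder's inequality there is a Schur test.

## 2 Problem Statement

Let $(X_n)$ be an irreducible Markov chain on $[N]$, reversible with respect to its stationary distribution $\pi$. Let $A_1,\dots,A_k$ be subsets of $[N]$ with $A_k=[N]$. The set $A_v$ consists of the states on which the $v$th hypothesis is correct. For a sequence of states put
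$$z(x_0,\dots,x_n)=\min\{v: x_0,\dots,x_n\in A_v\}.$$
After time $n$ the strict Occam algorithm holds hypothesis $Z_n=z(X_0,\dots,X_n)$. It errs at time $n\ge1$ exactly when $Z_n>Z_{n-1}$. Following [AV], we then call $n$ a record time, $X_n$ a record place and $Z_n$ a record value. Let $R_t$ be the number of record times in $\{1,\dots,t\}$.

The **crossing number** is the least $M\ge1$ for which each state $j$ can be given a set $\Theta_j$ of at most $M$ indices with the following property: whenever $n$ is a record time and $X_n=j$,
$$Z_{n-1}<v\le Z_n\quad\text{for some } v\in\Theta_j .$$

One may always take $\Theta_j=\{v\ge2: j\in A_v\setminus A_{v-1}\}$. So $M$ is at most the largest number of times that a state enters the sets as we read down the list (or 1, if no state ever does). In particular $M=1$ when $A_1\subset\dots\subset A_k$. One may also take $\Theta_j$ to be the set of possible record values at $j$. So $M$ is at most the multiplicity mentioned in [AV].

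**Examples:** Two rough calculations suggest the answer; Section 5 gives precise versions. Take a line on which vertex $x$ has weight $e^{2\theta x}$, with $\theta$ small, and let the sets be initial segments. In $t$ steps the walk advances about $\theta t$ places, and over that stretch the weights grow by a factor $e^{2\theta^2t}$. Setting $H=2\theta^2t$ gives about $\sqrt{tH/2}$ records. Allowing jumps of varying length will gain a further factor $\sqrt2$.

Next, replace each vertex of the line by a cluster of $M$ states, and slow the motion along the line by a factor $M$. The list can be arranged so that each new state of the furthest cluster is a record place. The number of records is then of order $M\sqrt{(t/M)H}=\sqrt{MtH}$.

**Notation:** $P_i$ and $E_i$ refer to the chain started at $i$, and $P_\pi$ to the stationary chain. Logarithms are natural, $t\ge1$ is an integer, and in Sections 3 and 4
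$$H=\log\frac1{\pi_i}.$$

## 3 Main Theorem

**Theorem 1:** For every list with crossing number $M$,
$$E_i[R_t]\le\sqrt{Mt}\,\bigl(\sqrt H+3\bigr).$$
In particular, $E_i[R_t]\le\sqrt{t\log\frac1{\pi_i}}+3\sqrt t$ if the sets are increasing.

We deduce this from a bound with two free parameters.

**Lemma 1:** For $b>0$ and $0<\delta\le1$,
$$(E_i[R_t])^2\le M(1+\delta)(t+b)\Bigl(1+H+\log\frac1\delta+\frac tb\Bigr).$$

To obtain the theorem, put $x=\sqrt H$, $\delta=e^{-2x}$ and $b=t/(1+x)$. Then $t+b=t(2+x)/(1+x)$, and the last factor equals $(1+x)(2+x)$. Hence
$$\frac{E_i[R_t]}{\sqrt{Mt}}\le(2+x)\sqrt{1+e^{-2x}}\le 2+x+\Bigl(1+\frac x2\Bigr)e^{-2x}\le x+3 .$$

Lemma 1 in turn rests on a weighted second moment estimate.

**Definitions:** The *type* of a record at time $n$ and place $j$ is the pair $(j,v)$, where $v$ is the least element of $\Theta_j$ with $Z_{n-1}<v\le Z_n$. Let
$$\rho(j,v)=\sum_{n=1}^tP_i[\text{there is a record of type }(j,v)\text{ at time }n].$$
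Sums over $(j,v)$ run over $j\in[N]$ and $v\in\Theta_j$. Thus $E_i[R_t]=\sum_{(j,v)}\rho(j,v)$.

**Lemma 2:** For $b>0$ and $0<\delta\le1$ there is a positive function $G$ on $[N]$ such that
$$\sum_j\pi_jG(j)\le(1+\delta)(t+b)\qquad\text{and}\qquad\sum_{(j,v)}\frac{\rho(j,v)^2}{\pi_jG(j)}\le1+H+\log\frac1\delta+\frac tb .$$

**Proof of Lemma 1:** By Cauchy–Schwarz,
$$\Bigl(\sum_{(j,v)}\rho(j,v)\Bigr)^2\le\sum_{(j,v)}\pi_jG(j)\cdot\sum_{(j,v)}\frac{\rho(j,v)^2}{\pi_jG(j)} .$$
Each $j$ occurs in at most $M$ pairs, so Lemma 2 gives the result. ∎

For Lemma 2 we first convert the sum of squares into a sum over closed paths, in which the list no longer appears.

**Lemma 3 (Weighted Path-Reversal Lemma):** For every positive function $G$,
$$\sum_{(j,v)}\frac{\rho(j,v)^2}{\pi_jG(j)}\le\frac1{\pi_i}\sum_{\ell=2}^{2t}E_i\Biggl[\mathbf 1\{X_\ell=i\}\max_{\substack{1\le n\le t\\ 1\le\ell-n\le t}}\frac1{G(X_n)}\Biggr].$$

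**Proof:** Write $P(\omega)$ for the product of the transition probabilities along a path $\omega$. Then $\rho(j,v)^2=\sum P(\omega)P(\omega')$. The sum is over ordered pairs of paths that start at $i$, have between 1 and $t$ steps, and end with a record of type $(j,v)$.

Follow $\omega$ and then follow $\omega'$ backwards. The result is a closed path $x=(x_0,\dots,x_\ell)$ at $i$, and reversibility gives
$$\frac{P(\omega)P(\omega')}{\pi_j}=\frac{P(x)}{\pi_i}.$$
If $\omega$ has $n$ steps, then $x_n=j$, and $n$ lies in the range of the maximum. So it suffices to show that no closed path arises twice.

The position $n$ and the index $v$ satisfy
$$z(x_0,\dots,x_{n-1})<v\le z(x_0,\dots,x_n),\qquad z(x_{n+1},\dots,x_\ell)<v\le z(x_n,\dots,x_\ell).$$
Suppose that $x$ also arises with a position $n'>n$ and an index $v'$. Adding states to a sequence cannot decrease $z$, so
$$v\le z(x_0,\dots,x_n)\le z(x_0,\dots,x_{n'-1})<v'$$
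and
$$v'\le z(x_{n'},\dots,x_\ell)\le z(x_{n+1},\dots,x_\ell)<v .$$
This is a contradiction. Hence $x$ determines $n$, and with it $\omega$, $\omega'$ and their type. ∎

**Proof of Lemma 2:** Put $s=b/(b+1)$. For $n\ge1$ let $\varphi(n)=\min\{1,s^{n-t}\}$, so that
$$\sum_{n\ge1}\varphi(n)=t+b,\qquad\varphi(n+1)\ge s\,\varphi(n).$$
Define
$$g(j)=\frac1{\pi_i}\sum_{n\ge1}\varphi(n)P_j[X_n=i],\qquad G(j)=\max\{g(j),\,\delta(t+b)\}.$$
By stationarity $\sum_j\pi_jg(j)=t+b$, which gives the first assertion. We also have
$$\delta(t+b)\le G(j)\le e^H(t+b).\tag{1}$$

For $1\le n\le t$ put $Y_n=s^nG(X_n)$ and $Y_n^*=\min\{Y_1,\dots,Y_n\}$. Let $D_1=1$, and $D_n=1-Y_n^*/Y_{n-1}^*$ for $n\ge2$. Using $1-y\le\log(1/y)$, then (1) and $\log(1/s)\le1/b$, we find that on every path
$$\sum_{n=1}^tD_n\le1+\log\frac{Y_1}{Y_t^*}\le1+H+\log\frac1\delta+\frac tb .\tag{2}$$

Now fix $\ell\ge2$, and put $c_n=\varphi(\ell-n)/G(X_n)$ for $1\le n\le\min\{t,\ell-1\}$. The maximum in Lemma 3 is at most $\max_nc_n$. For $n'<n$,
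$$c_{n'}\ge\frac{s^{n-n'}\varphi(\ell-n)}{G(X_{n'})}=c_n\frac{Y_n}{Y_{n'}} .$$
So at step $n\ge2$ the running maximum of $c_1,c_2,\dots$ increases by at most $c_n\max\{0,\,1-Y_n/Y_{n-1}^*\}=c_nD_n$. Therefore $\max_nc_n\le\sum_nc_nD_n$.

Substitute this into Lemma 3. Since $D_n$ depends only on $X_1,\dots,X_n$, and not on $\ell$, the Markov property at time $n$ gives
$$\begin{aligned}\sum_{(j,v)}\frac{\rho(j,v)^2}{\pi_jG(j)}&\le\sum_{n=1}^tE_i\Biggl[\frac{D_n}{G(X_n)}\cdot\frac1{\pi_i}\sum_{\ell>n}\varphi(\ell-n)\mathbf 1\{X_\ell=i\}\Biggr]\\&=\sum_{n=1}^tE_i\Bigl[D_n\frac{g(X_n)}{G(X_n)}\Bigr].\end{aligned}$$
As $g\le G$, the second assertion follows from (2). ∎

**Comment:** The argument of [AV] proves a stationary bound of order $\sqrt t$ and applies it about $H$ times, each time allowing the walk the full duration $t$. Here the level sets of $G$ share one budget of time, since $\sum_j\pi_jG(j)$ is about $t$. This is why $H$ becomes $\sqrt H$.

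## 4 The Increasing Case

**Theorem 2:** If the sets are increasing, then for every $m>\sqrt{tH}$,
$$P_i[R_t\ge m]\le3\exp\Bigl(-\frac1{4t}\Bigl(m-\frac{tH}m\Bigr)^2\Bigr).$$
Equivalently, for every $\lambda>0$,
$$P_i\Bigl[R_t\ge\sqrt{t(H+\lambda)}+\sqrt{t\lambda}\Bigr]\le3e^{-\lambda}.$$

Let $\sigma_0=0$, and let $\sigma_m$ be the $m$th record time, or $\infty$ if there is none. Given $\beta>0$, put
$$s=e^{-\beta},\qquad\alpha=1-s,\qquad F_m(j)=E_j[s^{\sigma_m}].$$
The theorem will follow from a bound on the moments of $F_m$.

**Lemma 4:** Let $u>0$, $p=1+u$ and $\gamma=2\sqrt{u\beta}$. For integers $1\le q\le m$,
$$\sum_j\pi_jF_m(j)^p\le\frac{e^{-\gamma(m-q)}}{q\sqrt\alpha}.$$

**Proof of Theorem 2:** The claimed bound decreases in $m$, and $R_t$ is an integer at most $t$. So we may assume that $m$ is an integer with $m\le t$. Put $y=tH/m^2<1$ and choose
$$u=\frac{1+y}{1-y}\ge1,\qquad\beta=\frac{(1-y^2)m^2}{4t^2}\le\frac14 .$$
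Then $p=2/(1-y)$ and $\gamma=(1+y)m/t\le2$. We claim that
$$\sum_j\pi_jF_m(j)^p\le3^pe^{-\gamma m}.\tag{3}$$

If $\gamma m\le1$, this holds because $F_m\le1$. Otherwise take $q=\lceil1/\gamma\rceil\le m$ in Lemma 4. Then $1\le\gamma q\le2$, so $e^{\gamma q}/q\le\gamma e^2/2$. Also $\alpha\ge\beta-\beta^2/2\ge7\beta/8$. Hence
$$\frac{e^{\gamma q}}{q\sqrt\alpha}\le e^2\sqrt{8u/7}\le9u\le3^{1+u},$$
which proves (3).

Keep only the term $j=i$ in (3), and note that $H-\gamma m=-m^2/t$. By Markov's inequality,
$$P_i[\sigma_m\le t]\le e^{\beta t}F_m(i)\le3\exp\Bigl(\beta t-\frac{m^2}{pt}\Bigr)=3\exp\Bigl(-\frac{m^2(1-y)^2}{4t}\Bigr).\qquad∎$$

To prove Lemma 4, we watch the chain only at its record times.

**Definitions:** Give state $j$ the label $h(j)=\min\{v:j\in A_v\}$. Since the sets increase, $Z_n$ is the largest label seen up to time $n$. Let
$$L(j,j')=E_j[s^{\sigma_1};\ \sigma_1<\infty,\ X_{\sigma_1}=j'].$$
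At a record time the current state carries the largest label so far. By the strong Markov property, $L^m$ is therefore the corresponding matrix for $\sigma_m$, and $F_m=L^m\mathbf 1$. Let
$$B(j)=\sum_{n\ge0}s^nP_j[h(X_1),\dots,h(X_n)<h(j)],\qquad\nu_j=\pi_jB(j).$$
The term $n=0$ equals 1, so $1\le B(j)\le1/\alpha$.

**Lemma 5 (Duality Lemma):** (a) $\nu=\pi+\nu L$. (b) $F_1(j)\le1-\alpha B(j)$ for every $j$. (c) $\sum_j\nu_j\le\alpha^{-1/2}$.

**Proof:** Reversing time in the stationary chain gives
$$\nu_j=\sum_{n\ge0}s^nP_\pi[X_n=j\text{ and }h(X_0),\dots,h(X_{n-1})<h(j)]=\sum_{m\ge0}(\pi L^m)_j .$$
This implies (a). Part (b) holds because
$$1-F_1(j)=\alpha\sum_{n\ge0}s^nP_j[\sigma_1>n]\ge\alpha B(j).$$
By (a) and (b),
$$1=\sum_j\nu_j(1-F_1(j))\ge\alpha\sum_j\pi_jB(j)^2\ge\alpha\Bigl(\sum_j\nu_j\Bigr)^2 .$$
This is (c), which is the stationary estimate of [AV, Lemma 2]. ∎

**Proof of Lemma 4:** We first show that for every $j$,
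$$\Bigl(1-\frac1{B(j)}\Bigr)\bigl(1-\alpha B(j)\bigr)^u\le e^{-\gamma}.\tag{4}$$
Put $x=1/B(j)$ and $x'=\alpha B(j)$, so that $xx'=\alpha$ and $x\ge\alpha$. We may assume $x,x'<1$, since otherwise the left side vanishes. The function $\psi(x)=-x^{-1}\log(1-x)$ is increasing on $(0,1)$ and is at least 1. So the negative logarithm of the left side of (4) is
$$x\psi(x)+ux'\psi(x')\ge2\sqrt{u\alpha\,\psi(x)\psi(x')}\ge2\sqrt{u\alpha\,\psi(\alpha)}=\gamma .$$

Now define
$$\Phi_n=\sum_j(\nu_j-\pi_j)F_n(j)^p=\sum_j\nu_j\,L(F_n^p)(j),$$
where the two expressions agree by Lemma 5(a). Hölder's inequality and Lemma 5(b) give
$$F_{n+1}(j)^p=(LF_n)(j)^p\le F_1(j)^u\,L(F_n^p)(j)\le(1-\alpha B(j))^u\,L(F_n^p)(j).\tag{5}$$

Multiply (5) by $\nu_j-\pi_j=\nu_j(1-1/B(j))$ and sum over $j$. By (4) we get $\Phi_{n+1}\le e^{-\gamma}\Phi_n$. With Lemma 5(c) this yields $\Phi_n\le\alpha^{-1/2}e^{-\gamma n}$.

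Multiplying (5) by $\nu_j$ instead, and using $(1-\alpha B(j))^u\le1$, gives
$$\Phi_{n+1}+\sum_j\pi_jF_{n+1}(j)^p\le\Phi_n .$$
Sum this over $m-q\le n<m$. Since $F_n$ is nonincreasing in $n$ and $\Phi_m\ge0$,
$$q\sum_j\pi_jF_m(j)^p\le\Phi_{m-q}\le\alpha^{-1/2}e^{-\gamma(m-q)}.\qquad∎$$

## 5 The Worst Case

We first show that Theorem 1, together with the trivial bound $R_t\le t$, has the right order in all three parameters.

**Theorem 3:** For all integers $t,M\ge1$ and every $H\ge1$, there are a reversible chain, a state $i$ with $\pi_i\ge e^{-H}$, and a list with crossing number at most $M$, such that
$$E_i[R_t]\ge\tfrac1{600}\min\{t,\sqrt{MtH}\}.$$

**Proof:** If $t<64$, a chain that alternates between two states gives one record, which is enough. Otherwise replace $M$ by $\min\{M,\lfloor t/64\rfloor\}$, and then $H$ by $\min\{H,t/(64M)\}$. The new value of $\sqrt{MtH}$ is at least $1/12$ of the original $\min\{t,\sqrt{MtH}\}$. So it suffices to obtain $E_i[R_t]\ge\sqrt{MtH}/48$ when $1\le H\le t/(64M)$.

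Put
$$\ell=\Bigl\lfloor\sqrt{tH/(16M)}\Bigr\rfloor\ge\max\{2,H\},\qquad\delta=H/\ell\le1,\qquad W=\frac1{1-e^{-\delta}}\le\frac2\delta .$$
Consider a walk on levels $0,\dots,\ell$. The edge from $x$ to $x+1$ has weight $e^{\delta x}/(2M)$. Loops bring the total weight of level 0 up to $W$, and that of each level $x\ge1$ up to $e^{\delta x}$. A level $x\ge1$ is then left with probability at most $1/M$ per step.

Levels $0,\dots,x$ have total weight $We^{\delta x}$, so level 0 has stationary probability $e^{-H}$. The mean passage time from $x$ to $x+1$ is this total divided by the weight of the edge, which is $2MW$. Hence the mean time to reach level $\ell$ is at most $4M\ell^2/H\le t/4$. By Markov's inequality, level $\ell$ is reached by time $t$ with probability at least $3/4$.

Let level 0 consist of the single state $i$, and every other level of $M$ states. At each step the chain moves the level as above, and then picks a uniform state of the resulting level. This chain is reversible, and $\pi_i=e^{-H}$.

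The list begins with $\{i\}$. It continues with groups $(x,r)$, for $1\le x\le\ell$ and $1\le r\le M$, in lexicographic order. Group $(x,r)$ consists of all sets formed from the levels below $x$ together with $r$ states of level $x$. If $x\ge1$ is the highest level visited and $r$ of its states have been seen, then the working hypothesis lies in group $(x,r)$. The records are exactly the first visits to states of the currently highest level. So for $j$ in level $x$ we may take $\Theta_j$ to consist of the first indices of the groups $(x,1),\dots,(x,M)$. The crossing number is thus at most $M$.

Let $C_x\le M$ be the number of distinct states seen during the first stay in level $x$. A given state is seen during that stay with probability at least
$$\sum_{n\ge0}\frac1M\Bigl(1-\frac1M\Bigr)^{2n}\ge\frac12 ,$$
so $E_i[C_x]\ge M/2$. If level $\ell$ is reached by time $t$, then $R_t\ge C_1+\dots+C_{\ell-1}$. Therefore
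$$E_i[R_t]\ge(\ell-1)\Bigl(\frac M2-\frac M4\Bigr)\ge\frac{(\ell+1)M}{12}\ge\frac{\sqrt{MtH}}{48}.\qquad∎$$

For increasing sets we can match the constants too. Part (a) below shows that the coefficient of $\sqrt{tH}$ in Theorem 1 cannot be lowered. Part (b) shows that the exponent in Theorem 2 cannot be improved; at $m=c\sqrt{tH}$ that exponent is $(c-1/c)^2H/4$.

**Theorem 4:** Fix $c,\varepsilon>0$. Let $t\to\infty$ with $H\to\infty$ and $H/t\to0$, and put $m=\lceil c\sqrt{tH}\rceil$. There are reversible chains with increasing sets and $\pi_i=e^{-H}$ such that:

(a) if $c<1$, then $P_i[R_t\ge m]\to1$;

(b) if $c\ge1$, then $P_i[R_t\ge m]\ge\exp\bigl(-\bigl(\tfrac14(c-1/c)^2+\varepsilon\bigr)H\bigr)$ for all large $t$.

**Proof:** Fix $a\in(0,1)$ and $\eta>0$, to be chosen at the end. Implied constants may depend on $a,\eta,c$. For small $\theta\ge0$, let $Q_\theta$ be the law of the walk $(S_n)$ on the integers with $S_0=0$ and step distribution
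$$q_\theta(y)=a^{|y|}e^{\theta y}/K(\theta),\qquad y\in\mathbb Z,$$
where $K(\theta)$ is the normalizing constant. The symmetric law $q_0$ has variance $V=2a/(1-a)^2$. Hence $\log(K(\theta)/K(0))=V\theta^2/2+O(\theta^4)$, and $q_\theta$ has mean $V\theta+O(\theta^3)$ and bounded variance. Put
$$\ell=\Bigl\lceil\frac{(1+\eta)m}{1-a}\Bigr\rceil,\qquad\theta=\frac H{2\ell},\qquad\theta'=\max\Bigl\{\theta,\frac{(1+\eta)\ell}{Vt}\Bigr\}.$$
Both $\theta$ and $\theta'$ are of order $\sqrt{H/t}$, and so tend to 0.

*The chain.* The walk $Q_\theta$ has symmetric edge weights $e^{2\theta x}q_\theta(y-x)$ and vertex weights $e^{2\theta x}$. Merge all vertices $x\le0$ into one state $i=0$, adding their weights. Delete the vertices above $\ell$, replacing each jump to them by a step that stays in place. This gives a reversible chain on $\{0,\dots,\ell\}$ with $\pi_i=e^{-2\theta\ell}=e^{-H}$. Let the sets be the initial segments.

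When $S$ jumps out of $(-\infty,0]$, it lands at $y\ge1$ with probability proportional to $(ae^\theta)^y$, wherever it jumped from. So until the first attempted jump above $\ell$, our chain can be obtained from $S$ by replacing each sojourn in $(-\infty,0]$ by a stay at $i$ of independent geometric length. The chance of ending a stay is at least $q_\theta(1)(1-e^{-2\theta})$ per step, so a stay has mean length $O(1/\theta)$.

Let $\sigma$ be the time at which $S$ attains its $m$th strict new maximum. Let $U$ be the total length of the stays that replace sojourns before $\sigma$. Then
$$S_\sigma\le\ell\ \text{ and }\ \sigma+U\le t\quad\text{imply}\quad R_t\ge m.\tag{6}$$

*Typical behavior under $Q_{\theta'}$.* Run $S$ under $Q_{\theta'}$, leaving the law of the stay lengths unchanged. Each of the following holds with probability tending to 1.

First, $S_\sigma\le\ell$. Indeed, the successive increments of the maximum are independent geometric variables with mean $1/(1-ae^{\theta'})\to1/(1-a)$, and Chebyshev's inequality applies.

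Second, $\max_{n\le t}|S_n-V\theta'n|=o(m)$. This follows from Kolmogorov's inequality, because $\sqrt t=o(m)$ and $t\theta'^3=o(m)$.

Third, $U=o(t)$. Since $e^{-2\theta'S_n}$ is a martingale, the walk returns from a positive site to $(-\infty,0]$ with probability at most $e^{-2\theta'}$. The expected number of sojourns is therefore $O(1/\theta')$, and $U$ has mean $O(1/(\theta\theta'))=O(t/H)=o(t)$.

As $V\theta't\ge(1+\eta)\ell$, the first two statements give $S_t>S_\sigma$, and so $\sigma\le t$. They then give
$$S_\sigma=V\theta'\sigma+o(m),\qquad\sigma\le\frac t{1+\eta}+o(t).\tag{7}$$
Thus there is an event of $Q_{\theta'}$-probability tending to 1, determined by $S_0,\dots,S_\sigma$ and the stay lengths, on which both (7) and the hypotheses of (6) hold.

*Change of measure.* On this event, the logarithm of the likelihood ratio of $Q_\theta$ to $Q_{\theta'}$ up to time $\sigma$ is
$$(\theta-\theta')S_\sigma+\sigma\log\frac{K(\theta')}{K(\theta)}=-\frac{V\sigma}2(\theta'-\theta)^2+o(H).$$
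Since $\sigma\le t$, it follows that
$$P_i[R_t\ge m]\ge\exp\Bigl(-\frac{Vt}2(\theta'-\theta)^2-o(H)\Bigr).\tag{8}$$
From the definitions,
$$\theta\sqrt{\frac{Vt}{2H}}\to\frac{\sqrt a}{2c(1+\eta)},\qquad\frac{(1+\eta)\ell}{Vt}\sqrt{\frac{Vt}{2H}}\to\frac{c(1+\eta)^2}{2\sqrt a}.$$
Choose $a$ close to 1 and $\eta$ close to 0, so that these limits are close to $1/(2c)$ and $c/2$. If $c<1$, then $\theta'=\theta$ for large $t$. No change of measure is then needed, and (a) follows from (6). If $c\ge1$, then (8) gives (b). ∎

## 6 Discussion

For increasing sets and $1\ll H\ll t$, the largest possible expected number of mistakes is $(1+o(1))\sqrt{tH}$. When $H$ is bounded or is proportional to $t$, we have not found the best constant. For $M>1$ we have the order of the worst case, but neither the best constant nor an analogue of Theorem 2. The proof in Section 4 needs the record places to form a Markov chain, and for a general list the next hypothesis can depend on the whole past.

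Aldous and Vazirani conjectured a bound $O(\sqrt t\,\log k\,\log\frac1{\pi_i})$ for arbitrary lists. Theorem 1 gives this bound whenever $H\ge1$ and $M=O(H\log^2k)$. We make no claim about the conjecture for other lists. The lists of Theorem 3 have length exponential in $M$, so they do not bear on it.
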